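# A Short Convergence Proof for Parameterized Stochastic Hybrid Approximation under a Drift Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex multi-stage stochastic optimization problems can be solved by taking rough models of the cost-to-go functions and correcting their slopes with sampled subgradients. Tinoco De Rubira, Roald & Hug introduced an algorithm of this kind and gave conditions under which a subsequence of its iterates approaches the exact solutions almost surely. Their proof rests on nine lemmas and on assumed bounds for five families of error sums. In this work, the same conclusion is obtained from three short lemmas and one induction. As in the original, the scenario tree is finite, the costs are strongly convex, the models are smooth, and standard conditions are placed on subgradients and step lengths. Only one family of "drift" sums is assumed to be bounded, and only at the first stage. The nodes of each non-final stage are required to be equally likely. The original proof uses this property, but the original wording guarantees it only for some trees, including all those with a fixed branching factor at each stage. For arbitrary probabilities, a separate short proof is given under a drift bound imposed at every node.

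## 1 Introduction

Reservoir operation, inventory control and generator dispatch all call for decisions that are made one after another while uncertainty unfolds. Multi-stage stochastic optimization describes such problems through nested cost-to-go functions. These functions are rarely available in closed form, so algorithms work with approximations that are improved from samples. A basic question is whether the resulting decisions become optimal.

The best-known approximations are built from cutting planes. Pereira & Pinto introduced stochastic dual dynamic programming [6], and Girardeau, Leclère & Philpott proved convergence of such methods for convex costs [2]. First-order methods form a second family. Lan & Zhou nested stochastic approximation schemes across stages [3], while Zhang & Jaillet applied mirror descent directly to policies [10]. A third approach keeps a model supplied by the user and changes only its slope. Cheung & Powell introduced it for two stages [1], and Tinoco De Rubira & Hug added expected-value constraints under an assumption on accumulated drift [7]. Tinoco De Rubira, Roald & Hug then extended it to many stages [8]. Their Theorem 1 gives almost-sure convergence along a subsequence. Its proof, which appears to be the only one available, compares approximations of every depth at every stage. It requires a Lipschitz estimate for solutions as functions of the previous decision, a condition on subgradients at neighboring points, and bounds on five families of sums.

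In this work, the analysis is carried out entirely at the root of the tree, where the input never moves. A single optimality gap is followed from one depth to the next, and it is shown only to vanish on average. This makes uniform continuity sufficient where Lipschitz estimates were needed before. The result uses Assumptions 1–6 of [8] and one first-stage bound from its Assumption 8. Assumptions 7 and 9 of [8] are dropped. The truncated problems and the gap function of Lemma 2 are taken from [8], which builds on [1]. Lemma 1 follows the arguments of Lemmas 1 and 4 of [8]. Everything needed from these papers is proved again here.

One point of scope should be stated plainly. Assumption 2 of [8] asks only that siblings be equally likely, whereas the main proof here needs all nodes of each non-final stage to be equally likely. The proof in [8] also relies on the stronger property, as explained in Appendix A. Unequal probabilities are treated here under a node-by-node form of the drift bound. The remaining combination, with unequal probabilities within a stage and drift bounded only along the sampled nodes, is not proved here.

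The rest of the paper is arranged as follows: Section 2 describes the problem. Section 3 describes the algorithm and the idea of the proof, and Section 4 concludes. The main proof is in Appendix A, and unequal probabilities are treated in Appendix B.

## 2 Convex Multi-Stage Problems on Scenario Trees

The uncertainty is represented by a finite tree with $T$ stages. The set of stage-$t$ nodes is $\mathcal N(t)$, and $\mathcal N(1)$ contains only the root. A node $w$ has parent $a(w)$ and children $\mathcal C(w)$, and is visited with probability $\pi_w>0$. Given an input $u$, which is the decision made at the parent, the problem at $w$ is

$$
\underset{x\in\mathcal X_w(u)}{\text{minimize}}\quad F_w(x)+\sum_{v\in\mathcal C(w)}\frac{\pi_v}{\pi_w}H_v(x), \tag{1}
$$

and its optimal value is $H_w(u)$. The input of the root is a constant $x_0$, for which the feasible set is nonempty.

The standing hypotheses are those of [8, Section 2]. Each $F_w$ is continuous and convex. Each $\mathcal X_w$ has a convex graph and compact values. Away from the root, $\mathcal X_w(u)$ is nonempty for all $u$ in a neighborhood of the feasible inputs.

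A *feasible policy of depth* $d$ assigns a decision $y_w\in\mathcal X_w(y_{a(w)})$ to each node of the first $d$ stages, with $x_0$ as the input of the root. These policies form a nonempty convex compact set $\mathcal Y_d$.¹ The expected cost of the first $d$ stages is

$$
\Phi_d(y):=\sum_{t=1}^{d}\ \sum_{w\in\mathcal N(t)}\pi_wF_w(y_w).
$$

A deeper policy is truncated whenever a shallower one is expected. All norms are Euclidean.

¹ For each vector $b$, the function $u\mapsto\max\{b^\top x : x\in\mathcal X_w(u)\}$ is concave and finite near the feasible inputs, and hence continuous there. These functions bound $\mathcal X_w(u)$ and describe it by inequalities, so compactness passes from $\mathcal Y_d$ to $\mathcal Y_{d+1}$.

## 3 Parameterized Stochastic Hybrid Approximation

### 3.1 Background and Overview

The algorithm of [8] replaces the sum in (1) by a given model $\widehat G_w$ plus a linear correction. In its general form, corrections are shared between similar nodes. Its convergence theorem concerns the version without sharing [8, Assumption 3], which is described next.

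### 3.2 Algorithm

At iteration $k\ge0$, each node has a slope $g_w^k$, with $g_w^0=0$. Let

$$
\widehat G_w^k(x):=\widehat G_w(x)+(g_w^k)^\top x,\qquad f_w^k:=F_w+\widehat G_w^k ,
$$

where $\widehat G_w$ and $g_w^k$ are zero at the leaves. The approximate problem at $w$ has optimal value

$$
H_w^k(u):=\min\{f_w^k(x) : x\in\mathcal X_w(u)\}. \tag{2}
$$

Solving these problems forward from the root defines a policy $x^k\in\mathcal Y_T$, in which $x_w^k$ solves (2) for $u=x_{a(w)}^k$.

The algorithm samples a path $w_1^k,\dots,w_T^k$ and computes $x^k$ only along it. For each $t<T$, with $w=w_t^k$ and $v=w_{t+1}^k$, it selects $\xi_t^k\in\partial H_v^k(x_w^k)$ and sets

$$
\Delta_t^k:=\xi_t^k-\nabla\widehat G_w^k(x_w^k),\qquad g_w^{k+1}:=g_w^k+\beta_k\Delta_t^k . \tag{3}
$$

All other slopes are left unchanged.

The usual conventions of stochastic approximation are in force. The history $\mathcal F_k$ contains everything that precedes the $k$-th path, including the step length $\beta_k$. The path is drawn from the law of the process independently of $\mathcal F_k$, and subgradients are selected measurably.

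### 3.3 Convergence

The idea is to cut the tree after $d$ stages and use the current models as terminal costs. The policy $x^k$ is exactly optimal for the cut at $d=1$, and the cut at $d=T$ is the true problem. If $x^k$ is nearly optimal at depth $d$, then a certain inner product with $\Delta_d^k$ is, in expectation, nearly as large as its optimality gap at depth $d+1$, or larger (Lemma 3). The drift assumption bounds the weighted sum of these inner products (Lemma 2). Near-optimality on average therefore passes from each depth to the next (Theorem 1).

## 4 Conclusions

A short proof of subsequential convergence has been given for the algorithm of [8], under a first-stage drift bound on trees whose non-final stages have equally likely nodes. A nodewise drift bound has been shown to suffice on arbitrary finite trees. As in [8], these bounds are assumptions about the run of the algorithm. Conditions on the problem data that guarantee them are a natural subject for further work, as is the combination left open in Section 1.

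## A Convergence Analysis

The notation is introduced first. The assumptions are then stated and compared with those of [8], and three lemmas lead to the theorem.

For $d\in\{1,\dots,T\}$, let

$$
L_d^k(y):=\Phi_d(y)+\sum_{w\in\mathcal N(d)}\pi_w\widehat G_w^k(y_w),\qquad
y_d^k:=\underset{y\in\mathcal Y_d}{\arg\min}\,L_d^k(y),
$$

and define the *optimality gap at depth* $d$ by

$$
e_d^k:=L_d^k(x^k)-L_d^k(y_d^k)\ \ge 0 .
$$

Then $e_1^k=0$. Moreover, $L_T^k=\Phi_T$, so $e_T^k$ is the excess expected cost of the policy $x^k$. In the notation of [8], $L_d^k$ and $y_d^k$ are $L_{1,d-1}^k$ and $y_{1,d-1}^k$.

**Assumption 1** (Strong Convexity). *Every $F_w$ is strongly convex.*

**Assumption 2** (Uncertainty). *For each $t<T$, all nodes of stage $t$ have the same probability $p_t$.*

**Assumption 3** (Initial Function Approximations). *Every $\widehat G_w$ is convex and continuously differentiable.*

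**Assumption 4** (Step Lengths). *One has $\beta_k\in(0,1)$, $\sum_k\beta_k=\infty$ almost surely, and $\sum_k\mathbb E[\beta_k^2]<\infty$.*

**Assumption 5** (Sampled Subgradients). *There is a constant $M_0$ such that $\|\xi_t^k\|\le M_0(1+\|g_v^k\|)$ for all $k$ and $t<T$, where $v=w_{t+1}^k$.*

**Assumption 6** (First-Stage Drift). *For each $d<T$, if $\|y_{d+1}^{k+1}-y_{d+1}^k\|=\mathcal O(\beta_k)$, then the partial sums over $k$ of*

$$
\Upsilon_d^k:=L_d^k(y_{d+1}^{k+1})-L_d^k(y_{d+1}^k)
$$

*are almost surely bounded above.*

Assumptions 1, 3, 4 and 5 are Assumptions 1, 4, 5 and 6 of [8]. Assumption 6 is the part of [8, Assumption 8] that concerns $\Upsilon_{1,d-1}^k$. The other premise stated there holds automatically at the first stage, because $x_0$ is constant.

Assumption 2 follows from the equal likelihood of siblings assumed in [8] when $T\le3$, and whenever the number of children depends only on the stage. On other trees it can be stronger. It is nevertheless the property used in the proof of [8, Lemma 7]. There, the probability of the sampled node is taken outside an expectation over that node, which treats it as constant across the stage.

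Three standard facts are used.

* **Quadratic growth.** By Assumptions 1 and 3, there is a $c>0$ such that every $L_d^k-c\|\cdot\|^2$ is convex. Hence, if $\bar y$ minimizes $L_d^k$ over a convex set containing $y$, then
$$
c\|y-\bar y\|^2\le L_d^k(y)-L_d^k(\bar y). \tag{4}
$$

* **First-order optimality.** If $\bar y$ minimizes $f+h$ over a convex set containing $y$, with $f$ convex and $h$ differentiable, then
$$
\nabla h(\bar y)^\top(y-\bar y)\ge f(\bar y)-f(y). \tag{5}
$$

* **Averaging.** If the variables $Z^k$ are uniformly bounded and $\mathcal F_{k+1}$-measurable, then
$$
\sum_k\beta_k\big(Z^k-\mathbb E[Z^k\mid\mathcal F_k]\big)\quad\text{converges almost surely.} \tag{6}
$$
Indeed, by Assumption 4 the partial sums form a martingale bounded in $L^2$, and such martingales converge almost surely [9, Chapter 12].

Also, for $d<T$ and $w=w_d^k$, the update (3) gives

$$
L_d^{k+1}(y)-L_d^k(y)=\pi_w\beta_k(\Delta_d^k)^\top y_w . \tag{7}
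$$

**Lemma 1.** *Under Assumptions 1, 3, 4 and 5, there is a constant $M$ that bounds all $\|g_w^k\|$, $\|\xi_t^k\|$ and $\|\Delta_t^k\|$, and such that $\|y_d^{k+1}-y_d^k\|\le M\beta_k$ for all $d$ and $k$.*

*Proof.* An update replaces $g_w^k$ by a convex combination of $g_w^k$ and $\xi_t^k-\nabla\widehat G_w(x_w^k)$. If the slopes at the children of $w$ are bounded, the latter vector is bounded by Assumption 5 and compactness. The slopes vanish at the leaves, so backward induction bounds all slopes, and hence all $\xi_t^k$ and $\Delta_t^k$.

The point $y_T^k$ does not depend on $k$. For $d<T$, let $y=y_d^k$ and $y'=y_d^{k+1}$. Adding (4) for $L_d^k$ and for $L_d^{k+1}$, and using (7), gives $2c\|y-y'\|^2\le\beta_k\|\Delta_d^k\|\,\|y-y'\|$. ∎

In the next two lemmas, Assumptions 1–6 hold and $d<T$ is fixed. Let

$$
y^k:=y_d^k,\qquad z^k:=y_{d+1}^k,\qquad A^k:=(\Delta_d^k)^\top(y_w^k-z_w^k),\quad\text{where } w=w_d^k .
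$$

**Lemma 2.** *The partial sums of $\beta_kA^k$ are almost surely bounded above.*

*Proof.* Let $\Lambda^k:=L_d^k(z^k)-L_d^k(y^k)\ge0$. By (7), the inequality $L_d^k(y^{k+1})\ge L_d^k(y^k)$, and Lemma 1,

$$
\begin{aligned}
\Lambda^{k+1}&=L_d^k(z^{k+1})-L_d^k(y^{k+1})+p_d\beta_k(\Delta_d^k)^\top(z_w^{k+1}-y_w^{k+1})\\
&\le\Lambda^k+\Upsilon_d^k-p_d\beta_kA^k+2M^2\beta_k^2 .
\end{aligned}
$$

Summing over $k<K$ gives

$$
p_d\sum_{k<K}\beta_kA^k\le\Lambda^0+\sum_{k<K}\Upsilon_d^k+2M^2\sum_{k<K}\beta_k^2 .
$$

Lemma 1 supplies the premise of Assumption 6, and $\sum_k\beta_k^2<\infty$ almost surely. The right side is therefore bounded above. ∎

**Lemma 3.** *For every $\epsilon>0$ there is a constant $M_\epsilon$ such that, for all $k$,*

$$
\mathbb E[A^k\mid\mathcal F_k]\ \ge\ e_{d+1}^k-\epsilon-M_\epsilon e_d^k .
$$

*Proof.* Write $x,y,z,\xi$ for $x^k,y^k,z^k,\xi_d^k$, and let $w=w_d^k$ and $v=w_{d+1}^k$. The policies $x,y,z$ and all the slopes $g^k$ are $\mathcal F_k$-measurable. By (3),

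$$
A^k=\xi^\top(x_w-z_w)+\nabla\widehat G_w^k(y_w)^\top(z_w-y_w)+R, \tag{8}
$$

where

$$
R:=\xi^\top(y_w-x_w)+\big(\nabla\widehat G_w(y_w)-\nabla\widehat G_w(x_w)\big)^\top(y_w-z_w).
$$

Consider the first term of (8). In problem (2) at node $v$, the point $x_v$ is optimal for the input $x_w$, and $z_v$ is feasible for the input $z_w$. The subgradient inequality thus gives

$$
\xi^\top(x_w-z_w)\ge H_v^k(x_w)-H_v^k(z_w)\ge f_v^k(x_v)-f_v^k(z_v).
$$

Since $L_{d+1}^k(x)=\Phi_d(x)+\sum_{v\in\mathcal N(d+1)}\pi_vf_v^k(x_v)$, and likewise for $z$, the conditional expectation of the right side equals

$$
e_{d+1}^k-\Phi_d(x)+\Phi_d(z).
$$

For the second term of (8), apply (5) to the minimizer $y$ of $L_d^k$. This shows that its conditional expectation satisfies

$$
\sum_{w\in\mathcal N(d)}\pi_w\nabla\widehat G_w^k(y_w)^\top(z_w-y_w)\ge\Phi_d(y)-\Phi_d(z).
$$

Adding the two estimates gives

$$
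\mathbb E[A^k\mid\mathcal F_k]\ge e_{d+1}^k+\mathbb E[R'\mid\mathcal F_k],\qquad R':=R+\Phi_d(y)-\Phi_d(x).
$$

By Lemma 1 and compactness, $|R'|$ is bounded by a constant $M'$. The functions $\Phi_d$ and $\nabla\widehat G_w$ are uniformly continuous on compact sets. Hence there is a constant $\delta>0$ such that $|R'|\le\epsilon$ whenever $\|x-y\|\le\delta$, with the norm taken over the first $d$ stages. If instead $\|x-y\|>\delta$, then $e_d^k\ge c\delta^2$ by (4). In both cases $|R'|\le\epsilon+M'e_d^k/(c\delta^2)$. ∎

Let $B_K:=\sum_{k<K}\beta_k$, and let $x_w^\star(u)$ be the solution of the exact problem (1).

**Theorem 1.** *Under Assumptions 1–6, almost surely,*

$$
\frac1{B_K}\sum_{k<K}\beta_ke_T^k\longrightarrow0, \tag{9}
$$

*and there are strictly increasing indices $n_k$ such that, for every node $w$,*

$$
\big\|x_w^{n_k}-x_w^\star\big(x_{a(w)}^{n_k}\big)\big\|\longrightarrow0 . \tag{10}
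$$

*The indices may depend on the sample. They can be chosen deterministically if the step lengths are deterministic.*

At the sampled node $w=w_t^{n_k}$, statement (10) reads $\|y_{t,0}^{n_k}-y_{t,T-t}^{n_k}\|\to0$ in the notation of [8]. This is the conclusion of [8, Theorem 1].

*Proof.* It is shown by induction on $d$ that $B_K^{-1}\sum_{k<K}\beta_ke_d^k\to0$ almost surely. This holds for $d=1$ because $e_1^k=0$. Suppose that it holds for some $d<T$. The variables $A^k$ are uniformly bounded. By Lemma 2 and (6), the partial sums of $\beta_k\mathbb E[A^k\mid\mathcal F_k]$ are bounded above by an almost surely finite random variable $S$. Lemma 3 then gives

$$
\sum_{k<K}\beta_ke_{d+1}^k\le S+\epsilon B_K+M_\epsilon\sum_{k<K}\beta_ke_d^k .
$$

Dividing by $B_K\to\infty$ and then letting $\epsilon\to0$ completes the induction, and proves (9).

Since $B_K\to\infty$, (9) implies $\liminf_ke_T^k=0$, so $e_T^{n_k}\to0$ along some subsequence. If the step lengths are deterministic, bounded convergence in (9) gives $\liminf_k\mathbb E[e_T^k]=0$. Deterministic indices with $\mathbb E[e_T^{n_k}]\le2^{-k}$ then exist, and $e_T^{n_k}\to0$ almost surely along them.

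Finally, fix $k$ and $w$. Let $x'$ minimize $\Phi_T$ over the feasible policies that agree with $x^k$ outside the subtree rooted at $w$. By the recursion (1), $x'_w=x_w^\star(x_{a(w)}^k)$. These policies form a convex set containing $x^k$, so (4) gives

$$
c\,\big\|x_w^k-x_w^\star(x_{a(w)}^k)\big\|^2\le\Phi_T(x^k)-\Phi_T(x')\le e_T^k .
$$

This proves (10). ∎

## B Unequal Node Probabilities

Assumption 2 was used only in Lemma 2, to remove the factor $\pi_w$ from the sum. It can be dropped if a different part of [8, Assumption 8] is imposed at each node. This appendix is not needed for Theorem 1.

**Assumption 7** (Nodewise Drift). *For each node $w$ that is not a leaf, the partial sums of*

$$
\Psi_w^k:=f_w^k(\tilde x_w^k)-f_w^k(x_w^{k+1})
$$

*are almost surely bounded above, where $\tilde x_w^k$ minimizes $f_w^{k+1}$ over $\mathcal X_w(x_{a(w)}^k)$.*

This is the quantity $\Psi_{t,0}^k$ of [8], with the node held fixed as $k$ varies instead of being resampled. Its bound is assumed outright, without the $\mathcal O(\beta_k)$ premise of [8, Assumption 8]. The proof below adapts the telescoping argument familiar from mirror descent and dual averaging [4] [5].

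**Theorem 2.** *Under Assumptions 1, 3, 4, 5 and 7, the conclusions of Theorem 1 hold for arbitrary positive node probabilities.*

*Proof.* Only (9) needs to be shown, since the rest was deduced from it without Assumptions 2 and 6.

First, $x^{k+1}-x^k\to0$ almost surely. Indeed, the optimal value in (2) is convex and finite in $u$ near the feasible inputs, and hence continuous there. It is also Lipschitz in the slope, uniformly over feasible inputs. Along convergent feasible inputs and slopes, every limit point of minimizers is therefore the unique minimizer of the limiting problem. Thus $x^k$ is a continuous function of the slopes, which by Lemma 1 stay in a compact set and move by at most $M\beta_k\to0$.

Let $x^*$ be the optimal policy. Fix $k$, and abbreviate the node $w_t^k$ by the subscript $t$. Set $s_t:=\nabla\widehat G_t^k(x_t^k)$, so that $s_T=0$. For $t\ge2$, the subgradient inequality shows that $(x_{t-1}^k,x_t^k)$ minimizes $f_t^k(x)-(\xi_{t-1}^k)^\top u$ over all pairs $(u,x)$ with $x\in\mathcal X_t(u)$. By (5),

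$$
F_t(x_t^k)-F_t(x_t^*)\le(\xi_{t-1}^k)^\top(x_{t-1}^k-x_{t-1}^*)-s_t^\top(x_t^k-x_t^*).
$$

For $t=1$, the same inequality holds without the first term on the right. Let $D^k$ be the sum of the left sides over $t$. Summing and using (3) gives

$$
\beta_kD^k\le\sum_w(g_w^{k+1}-g_w^k)^\top(x_w^k-x_w^*), \tag{11}
$$

where $w$ ranges over all nodes that are not leaves.

The numbers $V_w^k:=f_w^k(x_w^k)-(g_w^k)^\top x_w^*$ are uniformly bounded. Since $f_w^k(\tilde x_w^k)\ge f_w^k(x_w^k)$,

$$
(g_w^{k+1}-g_w^k)^\top(x_w^{k+1}-x_w^*)\le\Psi_w^k+V_w^{k+1}-V_w^k .
$$

Replacing $x_w^{k+1}$ by $x_w^k$ changes the left side by $o(\beta_k)$. Hence (11) and Assumption 7 give $\limsup_KB_K^{-1}\sum_{k<K}\beta_kD^k\le0$ almost surely. The variables $D^k$ are uniformly bounded and $\mathbb E[D^k\mid\mathcal F_k]=e_T^k\ge0$, so (6) yields (9). ∎
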